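\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\mS}{\mathcal{S}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tO}{\tilde{\mathcal{O}}}

\title{Reinforcement Learning from Outcome Rewards\\ with Only a Realizable Advantage Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider online Reinforcement Learning (RL) in which each episode returns a single outcome reward, and the learner is given only a class $\mG$ containing the optimal advantage function. This assumption is weaker than $Q^*$-realizability. In KL-regularized RL, it says exactly that a policy class contains the optimal policy. Existing exploration guarantees in this setting require deterministic transitions. We show that determinism is unnecessary: in any stochastic MDP of rank $d$ with $K$ actions and horizon $H$, our algorithm (AdvRL) finds an $\epsilon$-optimal policy from $\tO\big(KH^3d(d+\log|\mG|)/\epsilon^2\big)$ trajectories. It needs no features, reward class, completeness assumption or simulator. The result extends to preference feedback when comparisons can be repeated, and provably fails with one label per pair. We also show that low rank cannot be replaced by coverability: $2^{\Omega(\sqrt H)}$ trajectories can be necessary with two actions, coverability $\mathcal O(\sqrt H)$ and a realizable $Q^*$.
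\end{abstract}

\noindent\textbf{Keywords:} Markov Decision Process, Reinforcement Learning, Outcome Rewards, Advantage Function

\section{Introduction}

In many applications of Reinforcement Learning (RL), including the training of language models, an episode is judged only after it ends. The learner often has a good class of policies but no model of the rewards, the transitions or the values of intermediate states. It is natural to ask whether such a learner can explore efficiently.

When transitions are deterministic, it can. \citet{xie2025xpo} give exploration guarantees for KL-regularized RL in which the only representation condition is that the policy class contains the optimal policy. They leave stochastic dynamics open. \citet{chen2025outcome} meet the same boundary without regularization. Their algorithm for deterministic MDPs needs only a realizable $Q^*$, while their algorithm for stochastic MDPs also needs a realizable reward class and Bellman completeness. Both deterministic results use the fact that, given the initial state, the reward of \emph{each} trajectory equals the sum of its optimal advantages plus a constant. The advantages can then be fitted by regression. Under stochastic transitions this identity holds only in expectation, and the regression is biased. This matters whenever an agent interacts with a user, a tool or a physical system.

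Our starting point is the BallRL algorithm of \citet{jia2023ball}, designed for linear $Q^*$ with ball-shaped action sets. BallRL compares the total rewards of two policies that share a roll-in, differ at one step, and then follow the same default policy. Telescoping the Bellman equation removes the state features from this comparison. The default roll-out contributes only $\Theta\sum_t\rho(s_t)$, where $\rho$ is the radius of the action set and $\Theta$ is an unknown norm, and every candidate for $\Theta$ is evaluated on the same data. We observe that this term is minus the sum of the optimal advantages along the roll-out. Read in this way, the experiment needs neither balls nor linearity. One default roll-out gives a noisy evaluation of a value function for every candidate advantage function at once.

Our main result is the AdvRL algorithm, which uses these experiments to explore. In any MDP of rank $d$, and for any regularization level $\beta\ge0$, it finds an $\epsilon$-optimal policy from
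\[
\tO\left(\frac{KH^3\,d\,(d+\log|\mG|)}{\epsilon^2}\right)
\]
outcome rewards (Theorem~\ref{thm-main}). For comparison, OLIVE \citep{jiang2017} uses $\tO(KH^3d^2\log|\mF|/\epsilon^2)$ trajectories on these MDPs, and it needs per-step rewards and a class $\mF$ containing $Q^*$. To our knowledge, ours is the first polynomial bound for stochastic low-rank MDPs under advantage realizability alone, and the first under $Q^*$-realizability alone with outcome rewards. Two further results mark the limits of the guarantee. Preferences can replace rewards at a cost of fewer than five labels per pair on average, but one label per pair is not enough (Theorem~\ref{thm-pref}). And if low rank is weakened to coverability, no algorithm has polynomial sample complexity (Theorem~\ref{thm-lower}).

\subsection{Organization of the Paper}
Section~\ref{sec-background} defines the problem and Section~\ref{sec-related} discusses earlier work. Section~\ref{sec-alg} states the results, for low-rank dynamics (Section~\ref{sec-rank}), preference feedback (Section~\ref{sec-pref}) and coverable dynamics (Section~\ref{sec-cover}). Section~\ref{sec-conclusion} lists the remaining questions. The appendices contain complete proofs.

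\subsection{Notations}
We write $[n]=\{1,\dots,n\}$, $\Delta(\mA)$ for the distributions on $\mA$, and $\mathrm{clip}_B$ for the projection onto $[-B,B]$. Logarithms are natural unless a base is shown. Expectation over trajectories of a policy $\pi$ is denoted by $\EE^\pi$. The laws of $s_h$ and $(s_h,a_h)$ under $\pi$ are $\mu_h^\pi(s)$ and $\mu_h^\pi(s,a)$. The notation $\tO$ hides factors polylogarithmic in $d,H,K,1/\epsilon,1/\delta$ and $\log|\mG|$.

\section{Background}\label{sec-background}

\subsection{Preliminaries}
An episodic MDP has disjoint layers of states $\mS_1,\dots,\mS_H$, which are finite but arbitrarily large, and an action set $\mA$ of size $K$. Its initial distribution, transition kernel and reward function $r$ are unknown. We assume that $r\ge0$ and that the rewards along any trajectory, started at any state, sum to at most $1$.

Fix a known \emph{default policy} $\pi_0$ with full support and a known $\beta\ge0$. The objective is
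\[
J(\pi)=\EE^\pi\left[\sum_{h=1}^H\Big(r(s_h,a_h)-\beta\,\KL\big(\pi(\cdot|s_h)\,\|\,\pi_0(\cdot|s_h)\big)\Big)\right].
\]
The case $\beta=0$ is ordinary RL, and there $\pi_0$ may be taken to be uniform. For a function $f$ of states and actions, let
\begin{equation}\label{eq-max}
(Mf)(s)=\max_{p\in\Delta(\mA)}\Big\{\sum_a p(a)f(s,a)-\beta\,\KL\big(p\,\|\,\pi_0(\cdot|s)\big)\Big\},
\end{equation}
and let $\pi_f(\cdot|s)$ be a fixed maximizer. If $\beta=0$, then $Mf=\max_af$. If $\beta>0$, then $Mf=\beta\log\sum_a\pi_0e^{f/\beta}$ and $\pi_f\propto\pi_0e^{f/\beta}$. The Bellman equations are
\begin{equation}\label{eq-bellman}
Q^*(s,a)=r(s,a)+\EE[V^*(s')\mid s,a],\qquad V^*=MQ^*,
\end{equation}
with $V^*=0$ after step $H$. Both functions take values in $[0,1]$, and $J^*=\max_\pi J(\pi)=\EE[V^*(s_1)]$. The \emph{optimal advantage function} is $A^*=Q^*-V^*$. It satisfies $|A^*|\le1$ and $MA^*=0$, and the policy $\pi_{A^*}$ is optimal.

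\subsection{Our problem setting}
We make one representation assumption.

\begin{assumption}[Advantage Realizability]\label{ass-adv}
The learner is given a finite class $\mG$ of functions of states and actions with $A^*\in\mG$.
\end{assumption}

After discarding members that cannot equal $A^*$, we may assume that $|g|\le1$ and $Mg=0$ for all $g\in\mG$. The regularization cost of $\pi_g$ at a state is then
\[
k_g(s):=\beta\,\KL\big(\pi_g(\cdot|s)\,\|\,\pi_0(\cdot|s)\big)=\sum_a\pi_g(a|s)g(s,a)\in[0,1].
\]

\begin{remark}\label{rem-cases}
Assumption~\ref{ass-adv} covers two standard settings.
\begin{enumerate}
\item \emph{Value realizability.} If $Q^*\in\mF$, take $\mG=\{f-Mf:f\in\mF\}$.
\item \emph{Policy realizability with $\beta>0$.} Here $A^*=\beta\log(\pi^*/\pi_0)$. If $\pi^*\in\Pi$, take $\mG=\{\beta\log(\pi/\pi_0):\pi\in\Pi\}$.
\end{enumerate}
The assumption does not supply a class for $V^*$. For example, adding an arbitrary function of the initial state to the reward changes $V^*$ and leaves $A^*$ unchanged.
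\end{remark}

\begin{definition}[Outcome Learning]\label{def-outcome}
In each episode the learner runs a policy from the initial distribution. It observes the trajectory $\tau=(s_1,a_1,\dots,s_H,a_H)$ and one number $R\in[0,1]$ with
\[
\EE[R\mid\tau]=r(\tau):=\sum_{h=1}^Hr(s_h,a_h).
\]
It does not observe individual rewards and cannot reset to a visited state.
\end{definition}

\begin{definition}[$\epsilon$-optimal policy]
A policy $\pi$ is $\epsilon$-optimal if $J(\pi)\ge J^*-\epsilon$.
\end{definition}

We seek an $\epsilon$-optimal policy using a number of episodes that is logarithmic in $|\mG|$ and independent of the number of states.

\section{Related Literature}\label{sec-related}

With per-step rewards, realizability of $Q^*$, or of both $\pi^*$ and $V^*$, suffices under low Bellman rank \citep{jiang2017}. Generalizations appear in \citet{jin2021} and \citet{du2021}. These algorithms evaluate candidate value functions at observed states, which Assumption~\ref{ass-adv} does not allow. Representation learning methods for low-rank MDPs instead assume a class containing the true features \citep{modi2024}. At the other extreme, agnostic learning of an unregularized policy class can require exponentially many episodes even in low-rank MDPs \citep{sekhari2021}. Under coverability \citep{xie2023}, $Q^*$-realizability suffices with per-step rewards and a local simulator \citep{mhammedi2024}.

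Outcome rewards have been studied in tabular MDPs \citep{efroni2021}, in linear MDPs with known features \citep{cassel2024,liu2026}, and in tabular MDPs with unobserved states \citep{zhuo2026}. The closest work with general function classes is \citet{chen2025outcome}, whose bounds scale with coverability. They also separate outcome from per-step feedback, in a setting not covered by their coverability bounds. Theorem~\ref{thm-lower} shows that their additional assumptions for stochastic MDPs cannot all be removed, and Theorem~\ref{thm-main} removes them under low rank.

For regularized RL, the interpretation of $\beta\log(\pi/\pi_0)$ as an advantage underlies direct preference optimization \citep{rafailov2024}. The guarantees of \citet{xie2025xpo} are for deterministic dynamics, and are stated in terms of coverability of whole trajectories or a more general extrapolation coefficient. The multi-turn algorithm of \citet{foster2025} uses a linear parametrization and resets.

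Several of our ingredients are known. The telescoped identity \eqref{eq-identity} is a form of the performance difference lemma \citep{kakade2002}. Correcting an outcome by the modeled advantages of later actions is the basis of regret and structural nested models for dynamic treatment regimes \citep{murphy2003,robins2004}, which concern estimation from a given sampling design. Our paired experiments come from \citet{jia2023ball}, and the optimistic elimination loop comes from \citet{jiang2017}. For $\beta>0$, our optimism score agrees with that of \citet{xie2025xpo} up to clipping and a constant. Our contribution in the upper bound is to show that these experiments recover a low-rank Bellman error without value functions or per-step rewards, and at no cost in the horizon.

The lower bound borrows three devices: $\sqrt H$ stages of length $\sqrt H$ \citep{weisz2022}, random termination \citep{wang2021}, and a random encoding of latent states \citep{foster2022,jia2024offline}. The compensation rule and the shifted counters of Section~\ref{sec-cover} are, to our knowledge, new.

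\section{The AdvRL Algorithm and Its Limits}\label{sec-alg}

\subsection{Low-Rank Dynamics}\label{sec-rank}

\begin{assumption}[Low Rank]\label{ass-rank}
For every $h$, the state distributions $\{\mu_h^{\pi_g}:g\in\mG\}$ span a space of dimension at most $d$. The learner knows $d$.
\end{assumption}

This holds whenever $P(s'|s,a)=\langle\varphi(s,a),\psi(s')\rangle$ for some $d$-dimensional maps $\varphi$ and $\psi$. In particular, it holds in block MDPs with $d$ latent states per layer. The learner is given no information about $\varphi$ or $\psi$.

\subsubsection{Intuition and key ideas}

\paragraph{Values from Default Roll-outs} Telescoping \eqref{eq-bellman} gives, for every policy $\pi$,
\begin{equation}\label{eq-identity}
V^*(s_h)=\EE^\pi\left[\sum_{t=h}^Hr(s_t,a_t)-\sum_{t=h}^HA^*(s_t,a_t)\,\middle|\,s_h\right].
\end{equation}
We apply this formula to every candidate $g$, always with $\pi=\pi_0$. For a threshold $B$, define
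\[
S_h^g=\mathrm{clip}_B\Big(-\sum_{t=h}^Hg(s_t,a_t)\Big),\qquad
U_g(s_h)=\EE^{\pi_0}\left[\sum_{t=h}^Hr(s_t,a_t)+S_h^g\,\middle|\,s_h\right],
\]
where both are zero for $h=H+1$. The function $U_g$ is unknown to the learner, but it stays fixed throughout learning because the roll-out policy never changes. We will show that a logarithmic $B$ makes $U_{A^*}$ close to $V^*$. Define the Bellman residual of $g$, and its average under the roll-in $\pi_f$, by
\[
e_g(s)=U_g(s)+k_g(s)-\EE_{a\sim\pi_g(\cdot|s)}\big[r(s,a)+U_g(s')\big],\qquad
\mE_h(f,g)=\EE^{\pi_f}[e_g(s_h)].
\]
By Assumption~\ref{ass-rank}, each matrix $\mE_h$ has rank at most $d$.

\paragraph{Comparing Two Policies} Let $\pi_{f,h}$ follow $\pi_f$ before step $h$ and $\pi_0$ from step $h$ on. Let $\pi'_{f,h}$ be the same policy, except that its action at step $h$ is uniform. From one episode of $\pi'_{f,h}$ we can compute, for every $g$,
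\begin{equation}\label{eq-estimator}
Y_h^g=K\pi_0(a_h|s_h)\,(R+S_h^g)-K\pi_g(a_h|s_h)\,(R+S_{h+1}^g)+k_g(s_h).
\end{equation}
The unobserved reward collected before step $h$ enters both weighted terms and cancels in expectation. As a result, $\EE[Y_h^g]=\mE_h(f,g)$.

\paragraph{Finding a Faulty Layer} We select the surviving $f$ with the largest estimate of $u_f=\EE[U_f(s_1)]$. Either $J(\pi_f)$ is close to $u_f$, in which case $\pi_f$ is nearly optimal, or some $\mE_h(f,f)$ is large. The policies $\pi_{f,h}$ interpolate between $\pi_0$ and $\pi_f$, so we can find such an $h$ by bisection.

\paragraph{Pooling the Tests} We eliminate $g$ when the sum of its squared estimated errors at a layer is large. Testing this sum, rather than each error separately, gives the factor $d+\log|\mG|$ in place of $d\log|\mG|$.

\subsubsection{Algorithm and Sample Complexity}

Given $\epsilon,\delta\in(0,1)$, set $\alpha=\epsilon/(13H)$. Let $T$ be the least positive integer such that
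\begin{equation}\label{eq-params}
2^T>\left(1+\frac{9TdB^2}{\alpha^2}\right)^d,\qquad\text{where }B=2\log\frac{16\sqrt T}{\alpha}.
\end{equation}
Then $T=\mathcal O(d\log(d/\alpha))$ and $2\le B=\mathcal O(\log(d/\alpha))$. The batch size is
\[
n=\left\lceil\frac{72KB^2}{\alpha^2}\left(T\log3+\log\frac{3H|\mG|}{\delta}\right)\right\rceil.
\]

\begin{algorithm}[ht]
\caption{AdvRL}\label{alg-main}
\begin{algorithmic}[1]
\State Run $\pi_0$ for $n$ episodes. For each $g\in\mG$, let $\hat u_g$ be the average of $R+S_1^g$.
\State Set $\mG'=\mG$, and set $L_h(g)=0$ for all $h$ and $g$.
\Loop
\State Choose $f\in\arg\max_{g\in\mG'}\hat u_g$. Abort if $\mG'$ is empty.
\State Run $\pi_f$ for $n$ episodes. For each $t\in[H]$, let $\hat\kappa_t$ be the average of $k_f(s_t)$.
\State For $h\in[H+1]$, let $\hat G_h$ be the average of $R+S_h^f$ over $n$ fresh episodes of $\pi_{f,h}$, and let $\hat F_h=\hat G_h-\sum_{t<h}\hat\kappa_t$. Collect these episodes only when $\hat F_h$ is first needed in this round.
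\State If $\hat F_1-\hat F_{H+1}\le7H\alpha$, \textbf{output} $\pi_f$ and stop.
\State Find $h$ with $\hat F_h-\hat F_{h+1}>7\alpha$ by bisection.
\State Abort if layer $h$ has now been selected $T$ times.
\State Run $\pi'_{f,h}$ for $n$ episodes. For each $g$, add the square of the average of $Y_h^g$ to $L_h(g)$.\label{line-test}
\State Remove from $\mG'$ every $g$ with $L_h(g)>4\alpha^2$.
\EndLoop
\end{algorithmic}
\end{algorithm}

The bisection maintains indices $i<j$ with $\hat F_i-\hat F_j>7\alpha(j-i)$. When the interval is split, at least one half keeps this property.

\begin{theorem}\label{thm-main}
Suppose Assumptions~\ref{ass-adv} and~\ref{ass-rank} hold, and let $\beta\ge0$. With probability at least $1-\delta$, Algorithm~\ref{alg-main} outputs an $\epsilon$-optimal policy. The number of episodes it uses is
\[
\mathcal O\big(nHT\log(2H)\big)=\tO\left(\frac{KH^3\,d\,(d+\log|\mG|)}{\epsilon^2}\right).
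\]
\end{theorem}

The proof is in Appendix~\ref{app-main}. The bound does not depend on $\beta$, or on how well $\pi_0$ covers the optimal policy. By Remark~\ref{rem-cases}, it holds with $\log|\mF|$ for a realizable value class, and with $\log|\Pi|$ for a realizable policy class when $\beta>0$.

\begin{remark}
With outcome rewards, the Bellman rank of \citet{jiang2017} cannot replace Assumption~\ref{ass-rank}. Take $\beta=0$ and a binary tree with a hidden path $\theta\in\{0,1\}^H$. Every step pays $1/H$, except that the first step leaving $\theta$ pays $0$. Let $\mF$ consist of the $2^H$ possible optimal $Q$-functions. Each of them assigns the value $(H-h+1)/H$ to every state of layer $h$. The average Bellman error of $f$ under a roll-in $\pi$ is therefore
\[
\tfrac1H\,\PP^\pi(s_h=\theta_{<h})\,\big(1-\pi_f(\theta_h|\theta_{<h})\big),
\]
which has rank one. However, every path other than $\theta$ has the same total reward, so finding a $1/(2H)$-optimal policy takes $\Omega(2^H)$ episodes.
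\end{remark}

\subsection{Preference Feedback}\label{sec-pref}

Now suppose that no reward is observed. The learner generates pairs of trajectories $\tau,\tau'$ from a common initial state and requests labels. Given the pair, labels are independent, and each favors $\tau$ with the Bradley--Terry probability $1/(1+e^{r(\tau')-r(\tau)})$.

Identity \eqref{eq-identity} concerns expected rewards, whereas one label measures a nonlinear function of the reward. Under stochastic transitions, this can hide which action is better. Repeated labels allow us to invert the nonlinearity before averaging.

\begin{theorem}\label{thm-pref}
Let $\beta\ge0$.
\begin{enumerate}
\item[(a)] Under Assumptions~\ref{ass-adv} and~\ref{ass-rank}, an $\epsilon$-optimal policy can be found with probability at least $1-\delta$ from $\tO(KH^3d(d+\log|\mG|)/\epsilon^2)$ pairs. Each pair receives fewer than five labels in expectation.
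\item[(b)] Suppose that each label must be requested on a fresh pair of trajectories. There is $\epsilon_\beta>0$ such that no learner with a fixed finite budget of pairs finds an $\epsilon_\beta$-optimal policy with probability $2/3$ on all instances with $H=K=d=|\mG|=2$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app-pref}. Part (b) applies to every learner. In particular, no change of objective extends the guarantees based on policy realizability alone to stochastic dynamics within the one-label protocol.

\subsection{Coverable Dynamics}\label{sec-cover}

A common relaxation of low rank is \emph{coverability} \citep{xie2023}. For the policy class $\Pi=\{\pi_g:g\in\mG\}\cup\{\pi_0\}$, it is
\[
C_{\mathrm{cov}}=\max_h\sum_{s,a}\max_{\pi\in\Pi}\mu_h^\pi(s,a).
\]
We show that small coverability does not suffice, even when $Q^*$ is realizable.

\subsubsection{Intuition and key ideas}

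\paragraph{Compensation} The MDP runs many components in parallel, one for each candidate in $\mG$, over $m$ stages of $m$ steps. Each component recommends a random action at every step. If the learner agrees with a component slightly more often than chance, that component becomes more likely to be active in the next stage. An active component has negative expected advantage under default play. We choose the rates so that this cancels the gain that the candidate predicted. The outcome then reveals nothing unless the agreement is exceptionally far from chance or the last stage is reached. Both events are exponentially rare.

\paragraph{Shifted Counters} Each component must count agreements, and its own policy drives this counter to unusual values. This would destroy coverability. We therefore give each false component, with probability $1/2$, a uniformly random cyclic shift of its counter. Every counter value is now reasonably likely under $\pi_0$, and the shifted counters contribute zero compensation on average. A random encoding of the states keeps the learner from reading the shifts.

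\subsubsection{Lower Bound}

\begin{theorem}\label{thm-lower}
There is a constant $c>0$ such that the following holds for all large $m$, with $H=m^2$ and any $0\le\beta\le1/(4H)$. There are known classes $\mF$ and $\mG$ of size $2^m$, and a family of two-action MDPs, each satisfying
\[
Q^*\in\mF,\qquad A^*\in\mG,\qquad C_{\mathrm{cov}}\le32m+17.
\]
Every learner that uses at most $2^{cm}$ episodes of outcome learning fails, with probability at least $1/2$ on some member of the family, to output a $1/(32H)$-optimal policy.
\end{theorem}

The proof is in Appendix~\ref{app-lower}.

\section{Conclusion}\label{sec-conclusion}

A realizable advantage function is enough to explore a stochastic low-rank MDP from outcome rewards. In regularized RL, this means that a realizable policy class is enough. The value information that earlier algorithms take as given can be obtained from default roll-outs. The guarantee does not extend to coverable dynamics, or to preferences with one label per fresh pair.

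Our upper bound is statistical: AdvRL enumerates $\mG$, and we do not give an oracle-efficient implementation. We also do not know whether its dependence on $d$ and $H$ is optimal, or whether the exponent $\sqrt H$ in Theorem~\ref{thm-lower} is tight. Finally, that theorem uses outcome feedback and measures coverability over the given policy class. It makes no claim about per-step rewards or about coverability over all policies.

\appendix

\section{Proof of Theorem~\ref{thm-main}}\label{app-main}

We first prove four lemmas. The first shows that clipping has little effect on the true advantage function.

\begin{lemma}\label{lem-clip}
At every state, $|U_{A^*}-V^*|\le\alpha/(2\sqrt T)$ and $|e_{A^*}|\le\alpha/\sqrt T$.
\end{lemma}

\begin{proof}
Let $D_h=-\sum_{t\ge h}A^*(s_t,a_t)$. Define $\phi_+(x)=1+x$ and $\phi_-(x)=e^{-x/2}(1+x)$. On $[0,1]$, both functions are concave, nondecreasing and at most $2$. They satisfy $\phi_\pm(0)=1$ and $e^{\mp x/2}\phi_\pm(x)=\phi_\mp(x)$. We claim that
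\[
\EE^{\pi_0}\big[e^{\pm D_h/2}\mid s_h\big]\le\phi_\pm(V^*(s_h)).
\]
This holds for $h=H+1$. Assume it for $h+1$, and write $V=V^*(s_h)$ and $Q_a=Q^*(s_h,a)$. Since $r\ge0$, we have $\EE[V^*(s_{h+1})\mid s_h,a]\le Q_a$. Taking $p=\pi_0(\cdot|s_h)$ in \eqref{eq-max} gives $\EE_{a\sim\pi_0}[Q_a]\le V$. Now $D_h=V-Q_{a_h}+D_{h+1}$, so two applications of Jensen's inequality give
\begin{align*}
\EE^{\pi_0}\big[e^{\pm D_h/2}\mid s_h\big]
&\le e^{\pm V/2}\,\EE_{a\sim\pi_0}\big[e^{\mp Q_a/2}\phi_\pm(Q_a)\big]\\
&=e^{\pm V/2}\,\EE_{a\sim\pi_0}[\phi_\mp(Q_a)]
\le e^{\pm V/2}\phi_\mp(V)=\phi_\pm(V).
\end{align*}
This proves the claim. Hence $\PP^{\pi_0}(|D_h|>x\mid s_h)\le4e^{-x/2}$, and by \eqref{eq-identity},
\[
|U_{A^*}(s_h)-V^*(s_h)|\le\EE^{\pi_0}\big[(|D_h|-B)_+\mid s_h\big]\le8e^{-B/2}=\frac{\alpha}{2\sqrt T}.
\]
By \eqref{eq-bellman}, the expression defining $e_{A^*}$ vanishes when $U_{A^*}$ is replaced by $V^*$. The second bound follows.
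\end{proof}

The next lemma identifies what the algorithm estimates. For the selected candidate $f$, write $G_h=\EE^{\pi_{f,h}}[R+S_h^f]$ and $\kappa_h=\EE^{\pi_f}[k_f(s_h)]$.

\begin{lemma}\label{lem-means}
For all $f,g\in\mG$ and $h\in[H]$:
\begin{enumerate}
\item[(i)] $G_1=u_f$, \ $G_{H+1}-\sum_t\kappa_t=J(\pi_f)$, \ and \ $G_h-G_{h+1}+\kappa_h=\mE_h(f,f)$.
\item[(ii)] Under $\pi'_{f,h}$, we have $\EE[Y_h^g]=\mE_h(f,g)$, \ $|Y_h^g|\le4KB$, \ and \ $\EE[(Y_h^g)^2]\le16KB^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $r_{<h}=\sum_{t<h}r(s_t,a_t)$. By the Markov property, $G_h=\EE^{\pi_f}[r_{<h}+U_f(s_h)]$. This gives (i).

For (ii), write $w_0=K\pi_0(a_h|s_h)$ and $w_g=K\pi_g(a_h|s_h)$, and condition on the trajectory up to $s_h$. The action $a_h$ is uniform and later actions follow $\pi_0$. The conditional means of $w_0(R+S_h^g)$ and $w_g(R+S_{h+1}^g)$ are therefore
\[
r_{<h}+U_g(s_h)\qquad\text{and}\qquad r_{<h}+\EE_{a\sim\pi_g(\cdot|s_h)}[r(s_h,a)+U_g(s')].
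\]
So the conditional mean of $Y_h^g$ is $e_g(s_h)$. Since $B\ge2$, we have $|Y_h^g|\le\frac32B(w_0+w_g)+1$. Each weight lies in $[0,K]$ and has mean $1$, so its second moment is at most $K$. Thus $|Y_h^g|\le3KB+1\le4KB$ and $\EE[(Y_h^g)^2]^{1/2}\le3B\sqrt K+1\le4B\sqrt K$.
\end{proof}

Call an execution of line~\ref{line-test} a \emph{test}. The abort rule allows fewer than $T$ tests per layer, and hence at most $HT$ rounds. For every $g\in\mG$, let $\xi_{h,i}(g)$ be the empirical average of $Y_h^g$ minus its mean in the $i$-th test at layer $h$. Set it to zero if that test never occurs.

\begin{lemma}\label{lem-conc}
With probability at least $1-\delta$, both of the following hold:
\begin{enumerate}
\item[(i)] every computed $\hat u_g$, $\hat\kappa_t$ and $\hat G_h$ is within $\alpha$ of its mean;
\item[(ii)] $\sum_{i\le T}\xi_{h,i}(g)^2\le\alpha^2$ for all $h$ and $g$.
\end{enumerate}
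\end{lemma}

\begin{proof}
Let $\iota=T\log3+\log(3H|\mG|/\delta)$. There are at most $|\mG|+HT(2H+1)\le4H^2T|\mG|$ estimates in (i). Conditionally on the past, each is an average of $n$ independent variables in an interval of length at most $3B$. By Hoeffding's inequality, each fails with probability at most $2\exp(-2n\alpha^2/(9B^2))\le2e^{-16\iota}$. The total is at most $\delta/3$.

For (ii), fix $h$ and $g$. Put $z_i=\min\{|\xi_{h,i}(g)|,1\}$ and $\sigma^2=36KB^2/n$. By Bernstein's inequality and Lemma~\ref{lem-means}, conditionally on the past and for $0\le x\le1$,
\[
\PP(z_i>x)\le2\exp\left(-\frac{nx^2}{32KB^2+\frac{16}{3}KBx}\right)\le2e^{-x^2/\sigma^2}.
\]
The final bound is trivial for $x>1$. The conditional mean of $e^{z_i^2/(2\sigma^2)}$ is thus at most $1+\int_1^\infty2y^{-2}\,dy=3$. Iterating gives $\EE\exp(\sum_{i\le T}z_i^2/(2\sigma^2))\le3^T$. Since $\alpha^2/(2\sigma^2)\ge\iota$, Markov's inequality yields
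\[
\PP\Big(\sum_{i\le T}z_i^2>\alpha^2\Big)\le3^Te^{-\iota}=\frac{\delta}{3H|\mG|}.
\]
Outside this event every $z_i$ is less than $1$, so $z_i=|\xi_{h,i}(g)|$. A union bound over $h$ and $g$ completes the proof.
\end{proof}

The last lemma is the only place where the rank is used.

\begin{lemma}\label{lem-rank}
For each $h$, there is no sequence $f_1,\dots,f_T\in\mG$ such that, for all $t$,
\[
\mE_h(f_t,f_t)\ge4\alpha\qquad\text{and}\qquad\sum_{i<t}\mE_h(f_i,f_t)^2\le9\alpha^2.
\]
\end{lemma}

\begin{proof}
Among the state distributions $\mu_h^{\pi_f}$, choose a basis of their span with the largest absolute determinant. By Cramer's rule, each $\mu_h^{\pi_f}$ has coefficients in $[-1,1]$ in this basis; this is the barycentric spanner of \citet{awerbuch2008}. Let $X(f)$ be the coefficient vector, and let $W(g)$ list the means of $e_g$ under the basis distributions. Pad both with zeros to dimension $d$. Then
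\[
\mE_h(f,g)=\langle X(f),W(g)\rangle,\qquad\|X(f)\|_2^2\le d,\qquad\|W(g)\|_2^2\le9dB^2,
\]
where we used $|e_g|\le2B+2\le3B$.

Suppose that the sequence exists. Let $\nu=\alpha^2/(9dB^2)$ and $\Lambda_t=\nu I+\sum_{i<t}X(f_i)X(f_i)^\top$. Then $W(f_t)^\top\Lambda_tW(f_t)\le10\alpha^2$. By the Cauchy--Schwarz inequality,
\[
X(f_t)^\top\Lambda_t^{-1}X(f_t)\ge\frac{16\alpha^2}{10\alpha^2}>1,
\]
so $\det\Lambda_{t+1}\ge2\det\Lambda_t$. The trace of $\Lambda_{T+1}$ is at most $d(\nu+T)$, so its determinant is at most $(\nu+T)^d$. Hence $2^T\le(1+T/\nu)^d$, which contradicts \eqref{eq-params}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-main}]
We work on the event of Lemma~\ref{lem-conc}.

\paragraph{Survival} By Lemma~\ref{lem-clip}, the vector of true errors of $A^*$ over the tests at any layer has Euclidean norm at most $\alpha$. Its estimate has norm at most $2\alpha$, so $A^*$ is never removed. Conversely, the vector of true errors of any surviving $g$ has norm at most $3\alpha$ at every layer.

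\paragraph{Termination} If a round selects $f$ and layer $h$, then
\[
\hat G_h-\hat G_{h+1}+\hat\kappa_h=\hat F_h-\hat F_{h+1}>7\alpha.
\]
By Lemma~\ref{lem-means}(i), $\mE_h(f,f)>4\alpha$. The candidate $f$ survived all earlier tests at layer $h$. Selecting that layer $T$ times would therefore contradict Lemma~\ref{lem-rank}. So the algorithm does not abort, and it outputs a policy within $HT$ rounds. Each round uses at most $\lceil\log_2H\rceil+4$ batches of $n$ episodes.

\paragraph{Optimality} Let $\pi_f$ be the output. The stopping rule and Lemma~\ref{lem-means}(i) give
\[
u_f-J(\pi_f)\le7H\alpha+(H+2)\alpha.
\]
Since $A^*$ survives, the choice of $f$ and Lemma~\ref{lem-clip} give $u_f\ge u_{A^*}-2\alpha\ge J^*-3\alpha$. Hence $J^*-J(\pi_f)\le(8H+5)\alpha\le\epsilon$.
\end{proof}

\section{Proof of Theorem~\ref{thm-pref}}\label{app-pref}

\begin{proof}[Proof of part (a)]
We simulate an outcome reward. Pair each trajectory $\tau$ with an independent trajectory $\tau'$ of $\pi_0$ from the same initial state. A label favors $\tau$ with a probability $p\in[1/4,3/4]$ that satisfies $\log\frac p{1-p}=r(\tau)-r(\tau')$. Request labels until two of them differ or $k$ have been received. The expected number is at most
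\[
1+\sum_{i\ge1}\big(p^i+(1-p)^i\big)\le\frac{13}{3}.
\]
We use a truncated inverse sampling estimator \citep{degroot1959}:
\[
\hat D=\sum_{i=1}^k\frac{\one\{\text{the first $i$ labels favor }\tau\}-\one\{\text{the first $i$ labels favor }\tau'\}}{i}.
\]
It satisfies $|\hat D|\le c_k:=\sum_{i\le k}1/i$. Its mean given the pair is $\sum_{i\le k}(p^i-(1-p)^i)/i$, which is within $3(3/4)^k$ of $\log\frac p{1-p}$.

Draw $R'\in\{0,1\}$ with mean $\frac12+\hat D/(2c_k)$, and let $v(s_1)=\EE^{\pi_0}[r(\tau')\mid s_1]$. Given $\tau$, the mean of $R'$ is within $3(3/4)^k$ of
\[
\frac12+\frac{r(\tau)-v(s_1)}{2c_k}.
\]
This is the total reward in a second MDP, obtained by dividing $r$ by $2c_k$ and adding $\frac12-v(s_1)/(2c_k)\ge0$ at the first step. Its total rewards lie in $[0,1]$. With regularization $\beta/(2c_k)$, its optimal advantage function is $A^*/(2c_k)$, and every suboptimality gap is divided by $2c_k$.

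Run Algorithm~\ref{alg-main} on the outcomes $R'$, with this regularization, the class $\mG/(2c_k)$, accuracy $\epsilon/(2c_k)$ and confidence $\delta/2$. Let $n_k$ be its episode budget. The run can be coupled with a run on exact Bernoulli outcomes of the second MDP, except with probability $3n_k(3/4)^k$. Since $c_k\le1+\log k$, a logarithmic $k$ makes this at most $\delta/2$. Theorem~\ref{thm-main} gives the claim.
\end{proof}

Part (b) and Theorem~\ref{thm-lower} use the same device for hiding part of a state. Consider an MDP with states $(x,c)$, where $c$ lies in a finite set $C$. Independently for each layer, draw a uniformly random partition of $[Z|C|]$ into cells of size $Z$ indexed by $C$. Whenever $(x,c)$ is visited, show the learner $x$ together with a \emph{tag} drawn uniformly from cell $c$. For each fixed choice of partitions this is again an MDP, because the tag determines $c$.

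\begin{lemma}\label{lem-tags}
Averaged over the partitions, an interaction of $n$ episodes is within total variation distance $Hn^2/Z$ of the \emph{idealized} interaction, in which the tags of each layer are drawn uniformly without replacement, independently of the underlying states.
\end{lemma}

\begin{proof}
Condition on the whole past, including the underlying states but not the partitions. The next tag repeats an earlier tag of its layer with probability at most $n/Z$. Otherwise it is uniform among the unused tags, because the conditional law of the partition is invariant under permutations of those tags. Couple the two interactions until the first repeat, and sum over the at most $Hn$ tags.
\end{proof}

\begin{proof}[Proof of part (b)]
Let $X\in\{1/2,-1/4\}$ have the law for which $\EE\tanh(X/2)=0$. Since $\tanh(x/2)/x$ is strictly decreasing in $|x|$, we have $\eta:=\EE X>0$. Also $\EE[1/(1+e^{-X})]=1/2$.

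There is one initial state, with zero reward, and $\pi_0$ is uniform. One action leads to a state with reward $1/2$. The other leads to a state with reward $1/2+X$. Rewards in the second layer do not depend on the action, and we hide its three states behind tags. There are two types of instance, according to which first action is which. The function $A^*$ vanishes on the second layer and depends only on the type. So $|\mG|=2$, and Assumption~\ref{ass-rank} holds with $d=2$.

In the idealized interaction, each label is a fair coin given everything the learner has seen. This follows by symmetry if the two first actions agree, and from the choice of $X$ otherwise. The learner's output therefore has the same law under both types.

For any policy, the two values of $J$ sum to at most $1+\eta$. The optimal value under each type is $(1+\eta)/2+\Delta_\beta$, where
\[
\Delta_\beta=\beta\log\cosh\frac{\eta}{2\beta}>0\quad(\beta>0),\qquad\Delta_0=\eta/2.
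\]
Ignoring the nonnegative KL cost of the second layer, we see that no distribution of the first action is compatible with $\Delta_\beta/2$-optimality under both types. By Lemma~\ref{lem-tags}, the success probability averaged over types and partitions is at most $1/2+o(1)$ as $Z\to\infty$. This proves the claim with $\epsilon_\beta=\Delta_\beta/2$.
\end{proof}

\section{Proof of Theorem~\ref{thm-lower}}\label{app-lower}

\paragraph{Construction} Let $\mA=\{-1,+1\}$, let $\pi_0$ be uniform, and set $N=2^m$ and $\lambda=1/(4H)$. Let $\ell=\beta\log\cosh(\lambda/\beta)$, with $\ell=\lambda$ if $\beta=0$. Since $\beta\le\lambda$ and $x-\log2\le\log\cosh x\le x$ for $x\ge0$, we have $\lambda/4\le\ell\le\lambda$. Identify $\mathbb Z_{2m+1}$ with $\{-m,\dots,m\}$ and define
\[
\psi(c)=\frac{2\lambda c}{m\ell}\,\one\{|c|\le m/64\}.
\]
This function is odd, and $|\psi|\le1/8$.

The horizon is divided into $m$ stages of $m$ steps. After each stage except the last, the process enters an absorbing \emph{dead} state with probability $1/2$. A live state has $N$ components. Component $j$ consists of a sign $y_j$, a bit $b_j\in\{0,1\}$ and a counter $c_j\in\mathbb Z_{2m+1}$. An instance has a hidden index $j^*\in[N]$. The dynamics are as follows, with all random choices independent.
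\begin{enumerate}
\item The signs $y_j$ are drawn uniformly at every step. The bits $b_j$ are constant within a stage and equal $1$ in the first stage.
\item All counters are $0$ at the first state of a stage. Each action $a$ adds $ay_j$ to $c_j$.
\item During the first transition of a stage, each counter with $j\ne j^*$ also receives a shift. With probability $1/2$ the shift is $0$, and otherwise it is uniform on $\mathbb Z_{2m+1}$.
\item If the process survives a stage, the next bit of component $j$ equals $1$ with probability
\[
\tfrac12+b_j\psi(c_j)\quad\text{if }j=j^*,\qquad\qquad\tfrac12+2b_j\psi(c_j)\quad\text{if }j\ne j^*.
\]
Here $c_j$ is the counter after the last action of the stage. These probabilities lie in $[1/4,3/4]$.
\end{enumerate}
The signs and bits are visible. At layers $h\ge2$, the vector of counters is hidden behind a tag as in Lemma~\ref{lem-tags}, with $Z=H\,2^{3m}$. The first layer has no tag. An instance is specified by $j^*$ and the partitions.

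On live states define
\[
g_j(s,a)=b_j(\lambda ay_j-\ell),\qquad v_j(s)=m\ell\,b_j\,\one\{s\text{ is at the first step of a stage}\}.
\]
Set both to $0$ on dead states and after step $H$. These functions depend only on visible variables, and $Mg_j=0$. Let $\gamma_h=2\lambda+m\lambda\,\one\{m\text{ divides }h\}$. The reward at layer $h$ is
\[
r(s,a)=g_{j^*}(s,a)+v_{j^*}(s)-\EE[v_{j^*}(s')\mid s,a]+\gamma_h,
\]
and the outcome is $R=r(\tau)$.

\paragraph{Realizability} We have $g_{j^*}\ge-2\lambda$. The subtracted expectation is at most $m\lambda$ and is nonzero only when $m$ divides $h$. Thus $r\ge0$. The rewards in a stage sum to at most $m(\lambda-\ell)+m\ell+3m\lambda=4m\lambda$, so total rewards are at most $1$.

Let $\Gamma_h=\sum_{t\ge h}\gamma_t$. Since $Mg_{j^*}=0$, backward induction in \eqref{eq-bellman} gives, at layer $h$,
\[
V^*=v_{j^*}+\Gamma_h,\qquad Q^*=g_{j^*}+v_{j^*}+\Gamma_h,\qquad A^*=g_{j^*}.
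\]
So we may take $\mG=\{g_j\}_{j\in[N]}$ and $\mF=\{g_j+v_j+\Gamma_h\}_{j\in[N]}$. For $\beta=0$ we break ties uniformly.

\paragraph{Coverability} Under $\pi_{g_j}$, the action depends only on $(y_j,b_j)$ and independent randomness. For $i\ne j$, the increments $ay_i$ are therefore independent uniform signs, independent of component $j$. Under $\pi_0$, all increments are independent uniform signs. Consequently, given that the process is alive at step $h$, the pairs $(b_i,c_i)$ are independent under either policy, and the two laws differ only in component $j$. The survival probability, the law of the current signs and the conditional law of the tag are the same under both policies.

Let $j\ne j^*$. Under $\pi_0$, each possible value of $b_j$ has probability at least $1/4$. Given $b_j$, each possible value of $c_j$ has probability at least $1/(2(2m+1))$: the counter is surely $0$ at the first step of a stage, and at later steps the bound follows from the shift. Hence
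\[
\mu_h^{\pi_{g_j}}(s)\le8(2m+1)\mu_h^{\pi_0}(s),\qquad\mu_h^{\pi_{g_j}}(s,a)\le16(2m+1)\mu_h^{\pi_0}(s,a).
\]
The one remaining policy, $\pi_{g_{j^*}}$, adds at most $1$ to the sum defining $C_{\mathrm{cov}}$. So $C_{\mathrm{cov}}\le32m+17$.

\paragraph{A Null Process} Fix a learner that uses $n\le2^m$ episodes. Draw $j^*$ and the partitions uniformly. By Lemma~\ref{lem-tags}, we may pass to the idealized interaction at a cost of $2^{-m}$ in probability.

For a live stage, let $\Sigma_j$ be the sum of $ay_j$ over its $m$ steps. The counter of $j^*$ ends the stage at $\Sigma_{j^*}$. For $j\ne j^*$, the shift is independent of everything the learner sees before the next bits are drawn. A uniform shift gives $\psi$ mean zero. Given the learner's observations, the next bit of such a component therefore equals $1$ with probability
\[
\tfrac12\big(\tfrac12+2b_j\psi(\Sigma_j)\big)+\tfrac12\cdot\tfrac12=\tfrac12+b_j\psi(\Sigma_j).
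\]
This is the same rule as for $j^*$. The new bits are conditionally independent, and the old shifts play no further role. So the visible dynamics do not depend on $j^*$.

Next consider a live stage other than the last, and abbreviate $b=b_{j^*}$ and $\Sigma=\Sigma_{j^*}$. Apart from the constants $\gamma_h$, its rewards sum to
\[
b(\lambda\Sigma-m\ell)+m\ell b-\frac{m\ell}{2}\Big(\frac12+b\psi(\Sigma)\Big)
=b\lambda\Sigma\,\one\{|\Sigma|>m/64\}-\frac{m\ell}{4}.
\]
Call an episode \emph{revealing} if it is alive in stage $m$, or if $|\Sigma_{j^*}|>m/64$ in one of its live stages. In any other episode,
\[
R=\Gamma_1-\frac{m\ell}{4}\cdot(\text{number of live stages}).
\]
Define the \emph{null process} to have the same visible dynamics and to use this formula for every outcome. It is independent of $j^*$, and it can be coupled with the idealized interaction until the first revealing episode.

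\paragraph{Revealing Episodes Are Rare} In the null process, an episode is alive in stage $m$ with probability $2^{1-m}$. Now fix a live stage and condition on the history before its first signs are drawn. For a fixed sequence $\mathbf a\in\{-1,+1\}^m$, let $X_{\mathbf a}$ be the number of components that would have $|\Sigma_j|>m/64$ under these actions. By Hoeffding's inequality, $X_{\mathbf a}$ is binomial with $N$ trials and success probability $p\le2e^{-m/8192}$. However the learner adapts its actions, the realized number is at most $\max_{\mathbf a}X_{\mathbf a}$. By Jensen's inequality,
\[
\EE\max_{\mathbf a}X_{\mathbf a}\le\log\sum_{\mathbf a}\EE\,e^{X_{\mathbf a}}\le m\log2+(e-1)Np\le m+2Np.
\]
The index $j^*$ is uniform and independent of the null process. So the probability that some episode is revealing is at most
\begin{equation}\label{eq-reveal}
n\left(2^{1-m}+m^22^{-m}+4me^{-m/8192}\right).
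\end{equation}

\paragraph{The Output Must Identify the Component} By \eqref{eq-identity}, every policy satisfies
\[
J^*-J(\pi)=\sum_{h=1}^H\EE^\pi\Big[\beta\,\KL\big(\pi(\cdot|s_h)\,\|\,\pi_0(\cdot|s_h)\big)-A^*(s_h,a_h)\Big].
\]
Each summand is nonnegative because $MA^*=0$. Keeping only the first one gives
\[
J^*-J(\pi)\ge\ell-\lambda\,\EE^\pi[a_1y_{j^*}],
\]
where $y$ is the sign vector at the first step. Since $\ell\ge\lambda/4$ and $1/(32H)=\lambda/8$, a $1/(32H)$-optimal policy has $\EE^\pi[a_1y_{j^*}]\ge1/8$.

The initial signs are orthonormal and have the same law in all instances. Bessel's inequality gives $\sum_j\EE^\pi[a_1y_j]^2\le1$, so any policy meets this condition for at most $64$ indices. In the null process the output is independent of $j^*$, and it meets the condition with probability at most $64/N$.

The learner's average success probability is therefore at most $65\cdot2^{-m}$ plus the quantity \eqref{eq-reveal}. For $n\le2^{cm}$ with $c=10^{-4}$, this tends to $0$ as $m\to\infty$. Hence, for large $m$, the learner fails with probability at least $1/2$ on some instance. \qed

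\end{document}
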